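# Worst-case time complexity of in-memory solution of linear systems with one crosspoint array

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crosspoint array connected to $N$ inverting amplifiers solves positive-definite linear systems quickly, but it may be unstable for other matrices. We ask what this circuit can do when the equations and unknowns are reordered and rescaled in the best possible way. In the single-pole, infinite-DC-gain model, we show that every nonsingular nonnegative matrix with condition number $\kappa$ can be solved with time constant at most $2^{12N}\kappa$, even under 50% mismatch of the amplifier bandwidths. For any fixed positive mismatch tolerance and $\kappa\ge 2N$, this is optimal up to the constant in the exponent. The hard instance is a symmetric matrix with two conductance levels. For this matrix, with the levels fixed and a tolerance $\delta$ satisfying $\ln N\ll\ln(1/\delta)\ll\sqrt N$, the logarithm of the optimal time is asymptotic to $\pi^2N/(16\ln(1/\delta))$. Exactly tuned amplifiers solve it in polynomial time, but only with a voltage overshoot of $e^{\Omega(N/\ln N)}$.**

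## I. INTRODUCTION

Linear systems can be solved inside a memory by storing the coefficient matrix $A$ in a resistive crosspoint array and feeding each row back to one column through an inverting amplifier [1]. Sun *et al.* [2] showed that this circuit converges only if the eigenvalues of an associated matrix have positive real parts, and that the smallest real part sets the computing time. For positive-definite (PD) matrices they obtained a time with no direct dependence on the size $N$. Later work handles general matrices by adding a second array [3], [4], and recent speed certificates again concern PD networks [5]. However, the stability of the single-array circuit depends on the order and scale in which the equations are written, and changing these requires no extra component. Which systems can the circuit solve with the best choice, and how fast?

The closest earlier results are qualitative. Fisher and Fuller [6] proved that a real matrix with positive leading principal minors acquires positive eigenvalues after multiplication by a suitable positive diagonal matrix (see also [7]). Corfmat and Morse [8] showed that any nonsingular matrix can be stabilized by a permutation and a diagonal matrix. Their diagonal entries may have both signs, which the circuit cannot supply. These results, surveyed in [9], separate the loops in time by sufficiently large factors. To our knowledge, it has not been determined how much separation is necessary under the best ordering.

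Here we show that positive scalings and a permutation suffice for every nonsingular nonnegative matrix. If the circuit must tolerate a fixed amplifier mismatch, the worst-case time over matrices with condition number at most $\kappa$ is $2^{\Theta(N)}\kappa$, for any $\kappa\ge2N$. The lower bound is attained by the all-ones matrix with a reduced diagonal. For this matrix we also find, in a wide range of small tolerances, the exact leading constant in the trade-off between time and tolerance.

## II. CONFIGURATIONS OF THE CROSSPOINT CIRCUIT

Throughout, $A$ is a nonsingular $N\times N$ matrix with nonnegative entries, $\|\cdot\|$ is the $\ell_\infty$ norm, $\kappa=\|A\|\|A^{-1}\|$, and $\rho$ is the spectral radius. We adopt the model of [2, Eq. (6)], which assumes single-pole amplifiers and neglects the inverse DC gain. With time measured in units of the inverse gain-bandwidth product, it reads

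$$\dot x=-U(Ax-b),\qquad U=\operatorname{diag}\Big(\frac1{1+\sum_jA_{ij}}\Big).\tag{1}$$

Let $P$ be a permutation matrix and let $R,C$ be positive diagonal matrices. We may program $A'=RPAC$, apply the input $RPb$, and recover $x=Cz$ from the output voltages $z$. Permuting the unknowns as well only relabels the amplifiers. If $U'$ is the diagonal matrix associated with $A'$ and $x^*=A^{-1}b$, Eq. (1) becomes

$$\dot x=-M(x-x^*),\qquad M=DPA,\qquad D=CU'R.\tag{2}$$

The matrix $M'=C^{-1}MC=U'A'$ is nonnegative with row sums below 1, so $\rho(M)<1$. Conversely, every $M=DPA$ with $D$ positive diagonal and $\rho(M)<1$ is realized by taking $R=D$ and $C=\operatorname{diag}((I-M)^{-1}\mathbf 1)$, which gives $U'=C^{-1}$. We call such an $M$ a *configuration* of $A$.

A matrix is *stable* if all its eigenvalues $\lambda_j$ have positive real parts. As in [2], the computing time of a stable configuration is measured by

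$$\tau(M)=1/\min_j\operatorname{Re}\lambda_j.$$

Since $\|e^{-tM}\|\ge e^{-t/\tau(M)}$, reaching relative error $\epsilon$ for all inputs takes time at least $\tau(M)\ln(1/\epsilon)$.

If the gain-bandwidth product of amplifier $i$ is $\gamma_i$ times its nominal value, $M$ is replaced by $\Gamma M$, where $\Gamma=\operatorname{diag}(\gamma_i)$. A configuration is *$\delta$-tolerant* if $\Gamma M$ is stable whenever all $|\gamma_i-1|\le\delta$. For a PD matrix in its natural order, this holds for every $\delta<1$. We study

$$\tau_\delta(A)=\inf\{\tau(M): M\text{ is a }\delta\text{-tolerant configuration of }A\}.$$

We also use the *overshoot* $K=\sup_{t\ge0}\|e^{-tM'}\|\ge1$. It is the largest transient error of the output voltages relative to their final amplitude.

## III. TIME COMPLEXITY OF SOLVING GENERAL LINEAR SYSTEMS

### A. Upper Bound for Every Nonnegative Matrix

We construct a configuration by Gaussian elimination on $A^{-1}$ with positive pivots. The preference for positive entries of the inverse is familiar from Bristol's pairing rule [10], and the grading of the gains follows [6]. The difficulty is that all positive entries may be about $N$ times smaller than the largest negative one. We use weights to avoid losing this factor at every step.

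Normalize $\|A\|=1$. Let $B$ denote the current Schur complement, initially $A^{-1}$. By the block inversion formula, $B^{-1}$ is always a submatrix of $A$. Hence the vector $w=B^{-1}\mathbf 1$ is positive, and its surviving entries do not increase during the elimination. Give each row a weight $\alpha_i$, initially $\kappa$, and each column a weight $\beta_j$, initially 1. With sums over the surviving indices, define

$$r_i=\sum_j|B_{ij}|w_j,\quad c_j=\sum_i|B_{ij}|,\quad H=\sum_i\alpha_i,\quad \Omega=\sum_j\beta_jw_j.$$

There is always an entry such that

$$4B_{ij}>\frac{r_i\beta_j}{\Omega}+\frac{c_j\alpha_i}{H}.\tag{3}$$

Indeed, the right side multiplied by $w_j$ and summed over $i,j$ equals $2\sum_ir_i$. On the other hand, $Bw=\mathbf 1$ gives

$$\sum_{i,j}4\max(B_{ij},0)w_j=2\sum_ir_i+2\cdot\mathbf 1^TBw>2\sum_ir_i.$$

Take such an entry as the pivot, freeze $\alpha_i$ and $\beta_j$, and update the other surviving weights by

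$$\alpha_{i'}\leftarrow\alpha_{i'}+\alpha_i\frac{|B_{i'j}|}{B_{ij}},\qquad \beta_{j'}\leftarrow\beta_{j'}+\beta_j\frac{|B_{ij'}|}{B_{ij}}.\tag{4}$$

By induction, $\alpha_i$ bounds the absolute sum of row $i$ of $B$. In one step, $H$ and $\Omega$ grow at most by the factors $1+c_j\alpha_i/(HB_{ij})$ and $1+r_i\beta_j/(\Omega B_{ij})$. By (3), each factor is at most 5 and their product is at most 9. When the $k$th pivot is chosen, we therefore have

$$H\le5^{k-1}N\kappa,\qquad H\Omega\le9^{k-1}N^2\kappa.\tag{5}$$

Reorder the equations and unknowns so that the $k$th pivot $\Delta_k$ is in position $(k,k)$. Then $A^{-1}=L\Delta V$, with $L$ unit lower triangular, $V$ unit upper triangular and $\Delta=\operatorname{diag}(\Delta_k)$. By (4), the frozen weights satisfy $|L_{ik}|\alpha_k\le\alpha_i$ and $|V_{kj}|\beta_k\le\beta_j$ for $i,j>k$. Define

$$X=\operatorname{diag}(16^{k-1}\alpha_k),\quad Y=\operatorname{diag}(16^{k-1}\beta_k),\quad \Xi=XY\Delta^{-1}.$$

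We have $\Delta_k\le\alpha_k\le H$ and $\beta_k\ge1$. Since $r_i\ge(Bw)_i=1$, Eq. (3) also gives $\beta_k\le4\Delta_k\Omega$. Together with (5), these imply

$$1\le\Xi_{kk}\le\xi:=4N^2\,2304^{N-1}\kappa.\tag{6}$$

Now let all $\gamma_i\in[1/2,3/2]$, and set $\tilde L=(\Gamma X)^{-1}L\,\Gamma X$ and $\tilde V=YVY^{-1}$. Their off-diagonal entries obey $|\tilde L_{ik}|\le3\cdot16^{k-i}$ and $|\tilde V_{kj}|\le16^{k-j}$. Thus $\|\tilde L-I\|\le1/5$, $\|\tilde V-I\|\le1/15$ and $\|\tilde V\tilde L-I\|\le1/3$. It follows that $W=(\tilde V\tilde L)^{-1}$ satisfies $\|W-I\|\le1/2$. With $Q=L\Delta Y^{-1}$, direct multiplication gives

$$Q^{-1}(\Gamma XYA)Q=Y\Delta^{-1}(L^{-1}\Gamma X)(YV^{-1}Y^{-1})=\Gamma\,\Xi\,W.\tag{7}$$

In each row of $\Gamma\Xi W$, the diagonal entry exceeds the absolute sum of the others by at least $1/4$. Therefore $\|e^{-t\Gamma\Xi W}\|\le e^{-t/4}$.

We choose $M=XYA/(2\xi)$. By (6) and (7), $\rho(M)\le3/4$, so $M$ is a configuration. The time constant of $\Gamma M$ is at most $8\xi\le2^{12N}\kappa$. Finally, $Q$ does not depend on $\Gamma$, and it equals $X\tilde L\,\Xi^{-1}$ when $\tilde L$ is evaluated at $\Gamma=I$. Hence

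$$\|Q\|\|Q^{-1}\|\le N80^{N-1}\cdot\tfrac32\cdot\xi\le2^{18N}\kappa.$$

We have proved the following.

**Theorem 1.** *Every nonsingular nonnegative matrix $A$ has a configuration $M$, computable with $O(N^3)$ arithmetic operations and comparisons, such that*

$$\|e^{-t\Gamma M}\|\le2^{18N}\kappa\,\exp\Big(-\frac{t}{2^{12N}\kappa}\Big)$$

*for all $t\ge0$ and all $\gamma_i\in[1/2,3/2]$. In particular, $\tau_{1/2}(A)\le2^{12N}\kappa$.*

### B. Lower Bound for a Model Linear System

To show that the exponential factor is necessary, we consider

$$A_\theta=J-\theta I,\qquad0<\theta\le1,\tag{8}$$

where $J$ is the all-ones matrix and $N\ge3$. Its inverse is $\theta^{-1}(J/(N-\theta)-I)$, so $\kappa=(2N-2)/\theta-1$. Let $0<\delta\le1/2$, and let $M$ be a stable configuration that is $\delta$-tolerant or has overshoot $K\le1/(2\delta)$. Write

$$p(s)=\det(sI+M)=\sum_Tt_T(s),\qquad t_T(s)=s^{N-|T|}\det M[T,T],$$

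where $T$ ranges over all sets of amplifiers.

*1) The wiring must be one cycle.* Put $G=\theta D=\operatorname{diag}(g_i)$ and $(Px)_a=x_{\sigma(a)}$, so that $M=\theta^{-1}g\mathbf 1^T-GP$. For a cycle $l$ of $\sigma$ of length $n$, let $\bar g_l$ be the geometric mean of its gains $g_a$, and define

$$f_l(s)=s^n-\bar g_l^{\,n},\qquad q_l(s)=\sum_{k=1}^ns^{n-k}\sum_{a\in l}g_ag_{\sigma(a)}\cdots g_{\sigma^{k-1}(a)}.$$

Summing the Neumann series gives $\mathbf 1^T(sI-GP)^{-1}g=\sum_lq_l/f_l$. The formula for a rank-one update then yields

$$p=\prod_lf_l+\frac1\theta\sum_lq_l\prod_{l'\ne l}f_{l'}.\tag{9}$$

Suppose there are several cycles, ordered so that $\bar g_1\ge\bar g_2\ge\cdots$. At $s=\bar g_2$ we have $f_1\le0$, $f_2=0$, and $f_l\ge0$ for $l\ge3$. Thus $p(\bar g_2)\le0$, which contradicts stability.

We may therefore take $\sigma(a)=a+1$ modulo $N$. An *arc* is a set of $k$ cyclically consecutive indices with $1\le k\le N-1$. Comparing the monomials in the $g_i$ in (9) shows that the only nonzero terms of $p$ are

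$$t_\emptyset=s^N,\qquad t_T=\frac{s^{N-|T|}}\theta\prod_{i\in T}g_i\ \ (T\text{ an arc}),\qquad t_{\rm all}=\Big(\frac N\theta-1\Big)\prod_ig_i.\tag{10}$$

We denote the coefficient of $s^{N-k}$ in $p$ by $E_k$.

*2) No arc term can be much larger than $p$.* For $\varepsilon=\operatorname{diag}(\varepsilon_i)$, expand

$$\det(sI+(I+\varepsilon)M)=\sum_Sp_S(s)\prod_{i\in S}\varepsilon_i,\qquad p_S=\sum_{T\supseteq S}t_T.\tag{11}$$

We claim that, for $s=ye^{\mathrm i\varphi}$ with $y>0$ and $\pi/4\le\varphi<\pi/2$,

$$|p_S(s)|\le h^{|S|}|p(s)|,\qquad h=\frac{\sqrt2}{\delta\cos\varphi}.\tag{12}$$

Suppose first that $M$ is $\delta$-tolerant. Fix all but one of the $\varepsilon_i$ in $[-\delta,\delta]$, and set the remaining one to $u\delta$. The determinant in (11) takes the form $f+uq$, and it has no zeros in the right half-plane for any $u\in[-1,1]$. Hence $F=(f+q)/(f-q)$ omits $(-\infty,0]$ there. So $\sqrt F$ maps the right half-plane into itself and the positive axis into itself.

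The Schwarz–Pick lemma now gives $|\arg\sqrt{F(s)}|\le\varphi$, which is the classical phase bound for positive-real functions [11]. Consequently $|q/f|=|F-1|/|F+1|\le\tan\varphi$ at $s$. Moving the coordinates in $S$ from 0 to $\pm\delta$ one at a time thus produces determinants of modulus at most $(1+\tan\varphi)^{|S|}|p(s)|$. Their signed average is $\delta^{|S|}p_S(s)$. Since $1+\tan\varphi\le\sqrt2/\cos\varphi$, this proves (12).

Suppose instead that $K\le1/(2\delta)$. By (11), $p_S/p$ is the principal minor on $S$ of $Z=I-s(sI+M')^{-1}$, because diagonal similarity preserves principal minors. The Laplace transform of $e^{-tM'}$ gives $\|Z\|\le1+K/\cos\varphi\le h$, and (12) follows again.

Let $T$ be the arc with first index $a$ and last index $a'$. For a set $T'$, write $1_i$ for the indicator of $i\in T'$. Among the sets occurring in (10), membership of $a-1,a,a',a'+1$ identifies both $T$ and its complement $T^c$:

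$$t_T=\sum_{T'}t_{T'}\,1_a1_{a'}(1-1_{a-1})(1-1_{a'+1}),$$

$$t_T+t_{T^c}=\sum_{T'}t_{T'}(1_a-1_{a-1})(1_{a'}-1_{a'+1}).$$

Expanding the products and applying (12), we obtain

$$|t_T(s)|\le4h^4|p(s)|,\qquad|t_T(s)+t_{T^c}(s)|\le4h^2|p(s)|.\tag{13}$$

*3) The poles cannot be crowded.* Assume $N\ge288$. For $y>0$, choose a random set $T$ with probability $\mu(T)=t_T(y)/p(y)$. Let $m(y)$ and $v(y)$ be the mean and variance of $|T|$. Differentiation gives

$$N-m(y)=\sum_j\frac y{y+\lambda_j},\qquad\frac{dm}{d\ln y}=-v.\tag{14}$$

Thus $m$ decreases from $N$ to 0. Define $y_1<y_2$ by $m(y_1)=2N/3$ and $m(y_2)=N/3$. We bound $v$ for $y\in[y_1,y_2]$.

By stability, $p$ is a product of linear and quadratic factors with positive coefficients. As in [12], $N-|T|$ is therefore distributed as a sum of independent variables with values in $\{0,1\}$ or $\{0,1,2\}$. In particular, $v\le N/2$. Let $\eta$ be one such variable and $\eta'$ an independent copy. Then

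$$|\mathbb Ee^{\mathrm i\pi\eta/4}|^2=\mathbb E\cos\frac{\pi(\eta-\eta')}4\le1-\frac{\mathbb E(\eta-\eta')^2}4=1-\frac{\operatorname{Var}\eta}2.$$

Multiplying over the factors gives $|p(ye^{\mathrm i\pi/4})|\le e^{-v/4}p(y)$. By (13) with $\varphi=\pi/4$, every arc satisfies

$$\mu(T)\le64\,\delta^{-4}e^{-v/4}.\tag{15}$$

We next find an arc of large probability. Let $\mathcal W$ be the set of integers within $2\sqrt v$ of $m$. Then $|\mathcal W|\le4\sqrt v+1$, and $\mathcal W\subseteq[N/4,3N/4]$ because $2\sqrt v\le N/12$. By Chebyshev's inequality, $|T|\in\mathcal W$ with probability at least $3/4$. Divide $\{1,\dots,N\}$ into ten intervals of diameter below $N/10$. For one of them, $\mathcal I$, the probability that $T$ starts in $\mathcal I$ and has length in $\mathcal W$ is at least $3/40$.

Extend the gains periodically to all integers. For every $a\in\mathcal I$ and $a'\in\mathcal I+\mathcal W$ we have $0<a'-a<N$, so the sets $\{a,\dots,a'-1\}$ are distinct arcs. By (10), their probabilities factor as $\chi_a\psi_{a'}$, where

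$$\psi_{a'}=\prod_{1\le i<a'}\frac{g_i}y,\qquad\chi_a=\frac{y^N}{\theta p(y)\psi_a}.$$

With sums and maxima taken over these ranges of $a$ and $a'$, we have $\sum\chi\sum\psi\le1$ and

$$\frac3{40}\le\sum_{a\in\mathcal I,\,k\in\mathcal W}\chi_a\psi_{a+k}\le|\mathcal W|\min\Big(\max\psi\sum\chi,\ \max\chi\sum\psi\Big).$$

Multiplying the two resulting inequalities shows that some arc has probability at least $(3/40)^2(4\sqrt v+1)^{-2}$. We combine this with (15) and with $(4\sqrt v+1)^2\le17(v+1)\le136e^{v/8}$. The result is $e^{v/8}\le2^{21}\delta^{-4}\le\delta^{-25}$, that is, $v\le200\ln(1/\delta)$. Integrating (14) from $y_1$ to $y_2$ gives

$$\ln\frac{y_2}{y_1}\ge\frac N{600\ln(1/\delta)}.\tag{16}$$

*4) Computing time.* Since $|y+\lambda_j|\ge\operatorname{Re}\lambda_j$, Eq. (14) at $y_1$ gives $\tau(M)\ge1/(3y_1)$. By (10), $E_{k+1}\le g_{\max}E_k$ for $k\ge1$. Hence $m(2g_{\max})\le\sum_kk2^{1-k}=4<N/3$, and

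$$y_2<2g_{\max}\le2\theta E_1=2\theta\operatorname{tr}M<2\theta N.$$

Combining these bounds with (16) and $1/\theta>\kappa/(2N)$ proves the lower bound.

**Theorem 2.** *Let $N\ge288$, $0<\theta\le1$ and $0<\delta\le1/2$. Every stable configuration $M$ of $J-\theta I$ that is $\delta$-tolerant, or has overshoot at most $1/(2\delta)$, satisfies*

$$\tau(M)\ge\frac\kappa{12N^2}\exp\Big(\frac N{600\ln(1/\delta)}\Big).$$

Every condition number $\kappa\ge2N$ occurs in (8), so the two theorems match.

**Corollary.** *Fix $\delta\in(0,1/2]$. As $N\to\infty$, uniformly in $\kappa\ge2N$, the supremum of $\tau_\delta(A)$ over nonsingular nonnegative $N\times N$ matrices with condition number at most $\kappa$ is $2^{\Theta(N)}\kappa$.*

### C. Exact Trade-off Between Time and Tolerance

We now fix $\theta$ and let $N\to\infty$ with $\ln N\ll\ln(1/\delta)\ll\sqrt N$, where $\ll$ means that the ratio tends to zero.

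*1) Lower bound.* Let $M$ be a $\delta$-tolerant configuration of $A_\theta$, and write $\tau=\tau(M)$. Take $\varphi=\pi/2-1/N$, so that $h\le3N/\delta$, and define

$$\Psi(y)=\ln\frac{p(y)}{|p(ye^{\mathrm i\varphi})|}.$$

For $|\vartheta|<\pi$, expanding the logarithm gives

$$\int_0^\infty\ln\frac{|1+ue^{\mathrm i\vartheta}|}{\max(1,u)}\,\frac{du}u=2\sum_{n\ge1}\frac{(-1)^{n-1}\cos n\vartheta}{n^2}=\frac{\pi^2}6-\frac{\vartheta^2}2.$$

An eigenvalue of argument $\vartheta$ therefore contributes $((\varphi-\vartheta)^2-\vartheta^2)/2$ to the integral of $\Psi$. The arguments of the eigenvalues sum to zero, so

$$\int_0^\infty\Psi(y)\frac{dy}y=\frac{N\varphi^2}2.\tag{17}$$

Discard those $y$ for which $|\ln(t_T(y)/t_{T^c}(y))|<N^{-3}$ for some arc with $|T|\ne N/2$. Each such ratio is a constant times a nonzero integer power of $y$. The discarded set thus has measure at most $2/N$ with respect to $dy/y$. For the remaining $y$, every arc satisfies $|t_T+t_{T^c}|\ge|t_T|/(2N^3)$ at $s=ye^{\mathrm i\varphi}$. This includes the arcs with $|T|=N/2$, for which the two terms have equal phases.

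By (13), all arcs therefore satisfy $|t_T(s)|\le h_*|p(s)|$. We can take $h_*=8N^3h^2$ outside the discarded set, and $h_*=4h^4$ everywhere. Moreover, $t_{\rm all}$ is $p_{\{1\}}$ minus the arc terms containing 1, and $t_\emptyset$ is $p-p_{\{1\}}$ minus the other arc terms. Hence

$$p(y)=\sum_T|t_T(s)|\le3N^2h_*|p(s)|.$$

Put $\ell=\ln(24N^5h^2)=2\ln(1/\delta)+O(\ln N)$. We have shown that $\Psi\le\ell$ outside the discarded set and $\Psi\le2\ell$ on it.

All eigenvalues have modulus in $[1/\tau,1]$. Since $|\ln|1+z||\le2|z|$ for $|z|\le1/2$, the ranges $y\ge N$ and $y\le1/(N\tau)$ contribute at most 4 each to (17). Therefore

$$\frac{N\varphi^2}2\le8+\ell\Big(\ln\tau+2\ln N+\frac2N\Big),$$

which gives

$$\ln\tau\ge(1-o(1))\frac{\pi^2N}{16\ln(1/\delta)}.\tag{18}$$

*2) A matching configuration.* We split the cycle into two chains, each producing half of the poles. Label it $-n_-,\dots,-1,0,1,\dots,n_+,*$, where $n_++n_-=N-2$ and $n_\pm\le N/2$. Define $\nu\sim(8/\pi^2)\ln(1/\delta)$ by $e^{-\pi^2\nu/8}=4\sqrt2N\delta$, and set

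$$F_\pm(s)=\prod_{j=1}^{n_\pm}(s+e^{-j/\nu}),\qquad\Phi=F_+F_-.$$

Choose the chain gains so that $g_{\pm1}\cdots g_{\pm k}$ is the coefficient of $s^{n_\pm-k}$ in $F_\pm$. By Newton's inequalities they decrease away from index 0, and they lie in $[\underline g,N]$ with $\underline g=e^{-N/(2\nu)}/N$. For the two remaining gains, put

$$\Lambda=N\delta^{-3},\quad\lambda=\underline g\,\delta^3,\quad g_0=\theta\Lambda,\quad g_*=\lambda/(N-\theta).$$

We compare $p$ with $q=(s+\Lambda)(s+\lambda)\Phi$. By (10), their leading and constant coefficients agree, and the arcs containing 0 but not $*$ contribute exactly $\Lambda s\Phi$ to $p$.

Let $\Pi_k$ be the product of the $k$ largest chain gains, with $\Pi_0=1$ and $\Pi_{-1}=\Pi_{N-1}=0$. For $1\le k<N$, the coefficient of $s^{N-k}$ in $\Lambda s\Phi$ is at least $\Lambda\Pi_{k-1}$, by the monotonicity of the gains. In each of $p-\Lambda s\Phi$ and $q-\Lambda s\Phi$, that coefficient is a sum of positive monomials with total at most

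$$\frac N\theta(\Pi_k+\lambda\Pi_{k-1}+\Lambda\lambda\Pi_{k-2})\le\frac{3N\delta^3}\theta\Lambda\Pi_{k-1}.\tag{19}$$

Let a tilde denote the same expressions formed from mismatched gains $\gamma_ig_i$. For large $N$, each monomial changes by a relative amount at most $2N\delta\le1$. With $y=|s|$, we get

$$|\tilde p(s)-\tilde q(s)|\le\frac{6N\delta^3}\theta\,\Lambda y\,\Phi(y).\tag{20}$$

The function $u\mapsto\ln(1+e^u)-\frac12\ln(1+e^{2u})$ is nonnegative and unimodal, with maximum $\frac12\ln2$ and integral $\pi^2/8$. Summing it over a grid of spacing $1/\nu$ gives

$$\ln\frac{F_\pm(y)}{|F_\pm(\mathrm iy)|}\le\frac{\pi^2\nu}8+\frac12\ln2.$$

Thus $|F_\pm(\mathrm iy)|\ge4N\delta F_\pm(y)$, and so $|\tilde F_\pm(\mathrm iy)|\ge2N\delta F_\pm(y)$. It follows that

$$|\tilde q(\mathrm iy)|\ge2N^2\delta^2\Lambda y\,\Phi(y).\tag{21}$$

For large $N$, the right side of (21) is more than twice that of (20). Hence none of the monic polynomials $\tilde q+u(\tilde p-\tilde q)$, with $u\in[0,1]$ and any allowed mismatch, vanishes on the imaginary axis. (At the origin they are positive.) This family is connected and contains $q$, so all its members have their zeros in the left half-plane. This proves $\delta$-tolerance.

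For $|\arg s|\le\pi/2+1/N$, we have $|q(s)|\ge(1-1/N)^{N/2}|q(\mathrm iy)|\ge|q(\mathrm iy)|/2$. So $p$ has no zeros in this sector either, and $|\lambda_j|\le2N\operatorname{Re}\lambda_j$. By (19),

$$\sum_j\operatorname{Re}\lambda_j=E_1\le2\Lambda,\qquad\sum_j\operatorname{Re}\frac1{\lambda_j}=\frac{E_{N-1}}{E_N}\le\frac2\lambda.$$

Therefore $|\lambda_j|\le4N\Lambda$ and $1/\operatorname{Re}\lambda_j\le8N^2/\lambda$. Rescaling all gains to make the spectral radius just below 1 gives

$$\tau_\delta(A_\theta)\le32N^3\Lambda/\lambda=32N^5\delta^{-6}e^{N/(2\nu)},$$

which matches (18).

**Theorem 3.** *Fix $\theta\in(0,1]$. If $N\to\infty$ and $\ln N\ll\ln(1/\delta)\ll\sqrt N$, then*

$$\ln\tau_\delta(J-\theta I)=(1+o(1))\,\frac{\pi^2}{16}\,\frac N{\ln(1/\delta)}.$$

### D. Comparison with Ideal Amplifiers

Finally, we show that Theorem 2 fails without a restriction on tolerance or overshoot. Let $\Lambda=4N^2/\theta$, and consider the target polynomial

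$$(s+\Lambda)(s+1)^{N-2}(s+1/\Lambda)=\sum_kq_ks^{N-k}.$$

Its coefficients are log-concave, with $q_k=q_{N-k}$, $q_1\ge\Lambda$ and $q_2\le Nq_1$. Hence $q_{k\pm1}\le Nq_k$ for $1\le k<N$.

Given $u_k\in[q_k/2,q_k]$ for $1\le k<N$, put $u_N=1/(N-\theta)$ and define the gains by $g_1\cdots g_k=\theta u_k$. By (10), $E_N=1=q_N$ and $E_k=u_k+R_k(u)$, where $R_k$ collects the arcs of length $k$ starting at $a+1$ for $1\le a<N$. By log-concavity, the product of the gains on such an arc is at most

$$\frac{2q_{a+k}}{q_a}\le\frac{2q_{k+1}}{q_1}\quad\text{if }a+k\le N,\qquad\frac{2q_{a+k-N}}{q_a}\le\frac{2q_{k-1}}{q_{N-1}}\quad\text{otherwise}.$$

Thus $0\le R_k\le2N^2q_k/(\theta\Lambda)=q_k/2$. The continuous map $u_k\mapsto q_k-R_k(u)$ sends the box of allowed $u$ into itself, so it has a fixed point by Brouwer's theorem. At this point $p$ equals the target, whose extreme roots have ratio $\Lambda^2$. Rescaling the gains proves the first statement below. The second is Theorem 2 with $\delta=1/(2K)$.

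**Theorem 4.** *For $N\ge3$ and $0<\theta\le1$, we have $\tau_0(J-\theta I)\le16N^4/\theta^2$. Any stable configuration of $J-\theta I$ with $\tau(M)=N^{O(1)}$ has overshoot $e^{\Omega(N/\ln N)}$.*

## IV. DISCUSSION

The model matrix shows that conditioning does not determine the speed of the circuit. The PD matrix $J+\theta I$ has almost the same singular values as $J-\theta I$, and Eq. (1) solves it with $\tau=(N+1+\theta)/\theta$. Reversing the sign of $\theta$ makes the time exponential at any fixed tolerance, for all $N!$ orderings and all positive scalings. Theorem 4 also shows that the minimal eigenvalue alone can be misleading outside the PD case, because a polynomial time constant may require voltages far beyond any supply rail.

Theorem 1 identifies the complexity class and is not intended as a practical design. Its configuration may need an exponential range of conductances and DC gain, and finding it costs as much as a digital inversion. It tolerates errors in the amplifier bandwidths, while the conductances are taken as exact. Requiring tolerance to conductance errors as well would leave the lower bounds valid. The constants in Theorems 1 and 2 have not been optimized, and Theorem 2 is numerically weak for small arrays.

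The lower bounds concern one array with $N$ single-pole inverting amplifiers. They do not cover analog inverters, additional amplifiers, or the two-array circuits of [3], [4]. They show that some such extension is necessary for a tolerant solver that handles all nonsingular nonnegative matrices in time polynomial in $N$ and $\kappa$. We leave open whether exact tuning gives polynomial time for all of these matrices, and what the worst case is when $\kappa$ stays bounded as $N$ grows.

## V. CONCLUSION

We have determined the worst-case time complexity of the single-array crosspoint solver under optimal ordering and scaling, within the single-pole, infinite-DC-gain model. Every nonsingular nonnegative system can be solved. At fixed mismatch tolerance and for $\kappa\ge2N$, the worst-case time is $2^{\Theta(N)}\kappa$, and a symmetric two-level matrix attains it. For that matrix, in the range of Theorem 3, the exponent falls only in inverse proportion to the number of accurate bits in the amplifier bandwidths.
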